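# Exact Bundling Thresholds on a Diagonally Shifted Cube: Six or More Items with Nondecreasing Density, and Three or More Uniform Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller has $n$ items for one additive buyer, whose valuation is a random point of $[0,1]^n$ shifted by a vector of minimum valuations $(c_1,\ldots,c_n)$. How large must the shift be for a single bundle price to be optimal among all mechanisms, lotteries included? I answer this exactly when $n\geq6$, the joint density is positive, continuous and nondecreasing in each coordinate, and $\max_ic_i\leq(n-5)\min_ic_i$. The valuations may be correlated. Bundle sale is then optimal if and only if the virtual valuation of the bundle is nonnegative at the single point $1+\sum_ic_i$.

For independent valuations uniform on $[c,c+1]$, I find the exact threshold for every $n\geq3$. When $n\geq4$, bundle sale is optimal if and only if $c\geq(n!-n-1)/n^2$. When $n=3$, lotteries raise the threshold from $2/9$ to an explicit algebraic number, approximately $0.2744$.

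## 1 Introduction

Fix the shape of a buyer's value distribution and move its support away from the origin. Thirumulanathan (2026) studies how the revenue-optimal mechanism responds when there are two independent items with nondecreasing densities $g_i$. Bundle sale is optimal once each minimum valuation $c_i$ reaches $1/g_i(0)$, and the same bound is proposed there for three items. I ask what the exact bundling threshold is for such densities, and how it depends on the number of items.

One obstacle to bundling is easy to see. Suppose that the bundle price turns away some buyers whose valuation for an item is nearly the highest possible. The seller then gains by offering that item alone at a high price. Removing this obstacle does not suffice with two items, because a lottery may still be profitable. More items bring many more lotteries, so one might expect the exact criterion to become more complicated.

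The main result, Theorem 2, shows that it becomes simpler. Take at least six items, a positive, continuous and nondecreasing joint density on a unit cube, and minimum valuations within a factor $n-5$ of each other. Then the obstacle above is the only one. The threshold is the ratio of two integrals of the density, minus one. It is at least factorial in $n$, and it is smallest for the uniform density.

For independent valuations uniform on $[c,c+1]$, Theorem 3 proves the same criterion for all $n\geq4$. Theorem 4 shows that it fails for $n=3$ and finds the correct threshold. Together with the two-item result of Pavlov (2011), this determines the uniform threshold for every number of items.

| $n$ | 2 (Pavlov) | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Bundle sale is optimal iff $c\geq$ | $\approx0.077$ | $\approx0.2744$ | $19/16$ | $114/25$ | $713/36$ | $36287.89$ |

### 1.1 Method

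I reduce the optimality of bundle sale to an inequality for convex nonincreasing functions. The inequality bounds the integral of such a function over the marginal buyers by an integral of the function and its gradient over those who purchase.

To prove it, I send a random increasing path from each marginal buyer, raising one coordinate at a time. Newly raised coordinates always exceed the untouched ones. A point on a path therefore reveals which coordinates have moved, and this limits how many paths can use it. Since the paths increase, one estimate serves every nondecreasing density. Bounding the load on a family of paths is the idea behind the canonical paths of Jerrum and Sinclair (1989).

For the uniform density, I instead compare the upper and lower faces of the cube in sorted coordinates, as Daskalakis, Deckelbaum and Tzamos (2017) do. A triangulation and a convexity estimate make the comparison work down to the threshold.

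### 1.2 Prior Work

The closest results are Theorems 5 and 6 of Daskalakis et al. (2017), for independent valuations uniform on $[c,c+1]$. They show that bundle sale is optimal for fixed $n$ and large $c$, and not optimal for fixed $c$ and large $n$. They do not compute the threshold. The obstacle described above underlies their negative result.

Zhong (2026) calls a menu *inclusive* if it serves every buyer who values some item at its maximum. Inclusivity is shown there to be necessary and, under a regularity condition, sufficient once the bundle carries a high enough complementarity premium. Theorem 2 gives a class of distributions for which it is sufficient with purely additive valuations. The new part of Theorems 2 and 3 is thus their sufficiency direction.

Menicucci, Hurkens and Jeon (2015) give sufficient conditions for two items, based on nonnegative virtual valuations. Haghpanah and Hartline (2021) give one for any number of items. With additive valuations, their condition forces the law of each item's share of the bundle value not to depend on that value, which fails on a cube.

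For uniform valuations with $c=0$, the optimal mechanism was found by Giannakopoulos and Koutsoupias (2018) for $n\leq6$ and by Basford and Condorelli (2026) for all $n$. Hashimoto, Kuwahara and Nonaka (2025) obtain a threshold on $[c,c+1]^n$ for a unit-demand buyer, where bundling is optimal for small $c$.

Section 2 sets up the model. Section 3 states the main results, Section 4 treats three items, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

There are $n\geq2$ items. The buyer's valuation is $z=(c_1,\ldots,c_n)+x$, where $c_i\geq0$ and $x$ has density $g$ on $[0,1]^n$. **Throughout, $g$ is positive, continuous and nondecreasing in each coordinate.** Any other common width of the supports reduces to this case by a change of units. Write $|x|$ for the sum of the coordinates, $C=\sum_ic_i$, and $\mathbf 1=(1,\ldots,1)$.

A mechanism assigns an allocation $q\in[0,1]^n$ and a payment to each report. It must be incentive compatible and individually rational. By Rochet (1987), the resulting utility functions $u(x)$ are exactly the nonnegative convex Lipschitz functions with $\nabla u\in[0,1]^n$ almost everywhere. Moreover, $q=\nabla u$ almost everywhere, so the expected revenue is
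$$\mathrm{Rev}(u)=\int_{[0,1]^n}(z\cdot\nabla u-u)\,g .$$

Define
$$H_s=\{x\in[0,1]^n:|x|=s\},\qquad W_s=\{x\in[0,1]^n:|x|\geq s\}.$$
Integrals over $H_s$ use Lebesgue measure on any $n-1$ of the coordinates. Bundle sale at price $C+s$ earns $R(s)=(C+s)\int_{W_s}g$. Its derivative is $-\tilde\phi(s)$, where the continuous function
$$\tilde\phi(s)=(C+s)\int_{H_s}g-\int_{W_s}g$$
is the modified virtual valuation of the bundle.

For $s\in[0,1]$ we have $\int_{H_s}g=s^{n-1}\int_{H_1}g(sx)$. So $\tilde\phi$ increases strictly on $[0,1]$, starting from $\tilde\phi(0)=-1$. Put
$$C^*(g)=\frac{\int_{W_1}g}{\int_{H_1}g}-1,\qquad \bar c_n=\frac{n!-n-1}{n^2}.$$
Then $C\geq C^*(g)$ if and only if $\tilde\phi(1)\geq0$. In that case, $\epsilon$ denotes the unique zero of $\tilde\phi$ in $(0,1]$.

I use the following classical result.

**Theorem 1** (Efron, 1965). *Let $X_1,\ldots,X_n$ be independent with log-concave densities, and let $h$ be bounded, measurable and nondecreasing in each coordinate. Then $\mathbb E[h(X)\mid X_1+\cdots+X_n=s]$ is nondecreasing in $s$.*

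## 3 Main Results

### 3.1 The Threshold for Nondecreasing Densities

The first lemma gives the size of $C^*(g)$ and the necessary condition.

**Lemma 1.**

*(a) $C^*(g)\geq n\bar c_n$, with equality for the uniform density.*

*(b) If $C<C^*(g)$, then no bundle sale is optimal.*

**Proof:** See Appendix A.

The main result is the converse of part (b).

**Theorem 2.** *Let $n\geq6$, let $g$ be a positive, continuous, coordinatewise nondecreasing density on $[0,1]^n$, and suppose that*
$$\max_ic_i\leq(n-5)\min_ic_i.\tag{1}$$
*Then bundle sale is optimal if and only if $\sum_ic_i\geq C^*(g)$. In that case, bundle sale at price $C+\epsilon$ is the only optimal mechanism, up to a null set of valuations.*

Equal minimum valuations always satisfy (1). The proof uses three more lemmas.

Let $\mathcal K$ be the set of convex, Lipschitz, coordinatewise nonincreasing functions $w$ on $[0,1]^n$ with $w(\mathbf 1)=0$. Both $w$ and $a=-\nabla w$ are then nonnegative. For $0<s\leq1$, define the linear functional
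$$J_s(w)=\int_{W_s}(z\cdot a+w)\,g-(C+s)\int_{H_s}wg .$$

**Lemma 2.** *Let $C\geq C^*(g)$.*

*(a) For any mechanism, the function $w(x)=u(x)-|x|+n-u(\mathbf 1)$ belongs to $\mathcal K$, and*
$$\mathrm{Rev}(u)\leq R(\epsilon)-\int_{|x|<\epsilon}ug-J_\epsilon(w).$$

*(b) Every $w\in\mathcal K$ satisfies $J_\epsilon(w)\geq J_1(w)+\int_{W_\epsilon\setminus W_1}wg$.*

It therefore suffices to show that $J_1\geq0$ on $\mathcal K$. The following constants bound the load of the successive steps of the random path:
$$\gamma_2=\log\frac{n-2}{n-3},\qquad \gamma_k=\frac{k-1}{k-2}\cdot\frac{(n-k-1)!}{(n-2)!}\quad(3\leq k\leq n-1),$$
$$\gamma_n=\frac{(n-1)(n-2)}{n-3}\,\gamma_{n-1},\qquad \Gamma_n=\gamma_2+\cdots+\gamma_n.$$

**Lemma 3.** *Let $n\geq6$ and $(1+\max_ic_i)\,\Gamma_n\leq\min_ic_i$. Then $J_1(w)\geq\int_{W_1}wg$ for every $w\in\mathcal K$.*

**Lemma 4.** *If $n\geq6$, condition (1) holds and $C\geq n\bar c_n$, then $(1+\max_ic_i)\,\Gamma_n\leq\min_ic_i$.*

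**Proofs:** See Appendix A.

**Proof of Theorem 2:** Necessity is Lemma 1(b). Now let $C\geq C^*(g)$. By Lemmas 1(a) and 4, Lemma 3 applies. Combined with Lemma 2, it gives
$$\mathrm{Rev}(u)\leq R(\epsilon)-\int_{|x|<\epsilon}ug-\int_{W_\epsilon}wg$$
for every mechanism. Both integrals are nonnegative, so bundle sale at price $C+\epsilon$ is optimal. Any optimal mechanism must have $u=0$ on $\{|x|<\epsilon\}$ and $w=0$ on $W_\epsilon$. By continuity, $u=(|x|-\epsilon)_+$. ∎

For the uniform density, four items are enough.

**Theorem 3.** *Let $n\geq4$ and let the valuations be independent and uniform on $[c,c+1]$. Bundle sale is optimal if and only if $c\geq(n!-n-1)/n^2$.*

**Proof:** See Appendix A.

### 3.2 Examples

**Example 1.** Take four independent items uniform on $[c,c+1]$ with $1\leq c<19/16$. Every item has a nonnegative virtual valuation throughout its support, yet bundle sale is not optimal. It becomes optimal exactly at $c=19/16$, with price $23/4$.

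**Example 2.** Let $g(x)=\prod_i\frac{1+\beta x_i}{1+\beta/2}$ with $\beta\geq0$. Expanding the product and integrating over the simplex gives
$$C^*(g)=\frac{(1+\beta/2)^n-\sum_{k=0}^n\binom nk\beta^k/(n+k)!}{\sum_{k=0}^n\binom nk\beta^k/(n+k-1)!}-1 .$$
The choice $\beta=1/2$ gives the marginal $\frac25(2+x_i)$ used by Thirumulanathan (2026), for which $1/g_i(0)=5/4$. With six such items and a common minimum valuation $c$, the exact threshold is $c\approx47.58$.

### 3.3 Discussion

*Unequal minimum valuations:* Some restriction like (1) is needed, although I do not claim that the factor $n-5$ is the best one. Let $n\geq3$, fix $c_1,\ldots,c_{n-1}$, and let $c_n\to\infty$. Bundle sale then earns $C+o(1)$. Selling item $n$ at $c_n$ and bundling the others earns $C$ plus a positive constant, because the density of $x_1+\cdots+x_{n-1}$ vanishes at zero.

*The three-item bound:* The same comparison shows that Theorem 7 of Thirumulanathan (2026), which asserts bundling for three items whenever all $c_i\geq1/g_i(0)$, needs a further hypothesis. Take the uniform density and minimum valuations $(1,1,30)$. Then $R(s)\leq32+s-32s^3/6\leq32+\frac16$ on $[0,1]$, and $R(s)\leq35\cdot\frac56$ for $s\geq1$. Selling items 1 and 2 together at $2.4$ and item 3 at $30$ earns $32.208$, which is more.

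## 4 The Three-Item Setting

Let three valuations be independent and uniform on $[c,c+1]$. Lemma 1 rules out bundle sale for $c<\bar c_3=2/9$. For $c\geq2/9$, put $d=1-\epsilon$. The equation $\tilde\phi(\epsilon)=0$ becomes
$$c=c(d):=\frac{2}{3(1-d)^2}-\frac{4(1-d)}{9},$$
which is an increasing function of $d\in[0,1)$. Let $d^*$ be the unique solution of
$$c(d)+4d+4\sqrt{3\,c(d)\,d}=1,\tag{2}$$
and put $c^*=c(d^*)$. Evaluating the increasing left side of (2) gives $0.028<d^*<0.029$, and hence $0.273<c^*<0.276$.

**Theorem 4.** *For three independent valuations uniform on $[c,c+1]$, bundle sale is optimal if and only if $c\geq c^*\approx0.2744$.*

**Proof:** See Appendix B.

For $2/9\leq c<c^*$, the proof exhibits a profitable lottery. It delivers one item for certain and each of the other two with probability slightly below one.

## 5 Conclusion

For at least six items with a positive, continuous and nondecreasing density on a cube, and minimum valuations satisfying (1), one evaluation of the bundle's virtual valuation decides whether bundle sale is optimal. For identically distributed independent uniform items, this test is correct from four items on. It is incorrect for three, where the threshold is given by (2).

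I have not determined whether the test is correct for all nondecreasing densities when $n$ is 4 or 5. Supports of unequal widths are also not covered.

# APPENDIX

## A. Proofs in Section 3

**Proof of Lemma 1:** (a) Apply Theorem 1 to uniform variables and $h=g$. It shows that the average of $g$ over $W_1$ is at least its average over $H_1$. These sets have measures $1-1/n!$ and $1/(n-1)!$. Hence $C^*(g)+1\geq(n-1)!-1/n$, with equality for constant $g$.

(b) Here $R'>0$ up to and including $s=1$, so every best bundle price $C+s$ has $s>1$. Add an offer of item 1 alone at price $c_1+1-\eta$.

Buyers with $x_1>1-\eta$ and $|x_{-1}|<s-1$ bought nothing before and now accept this offer. They contribute at least a positive constant times $\eta$. A buyer who switches from the bundle must have
$$x_1\geq1-\eta,\qquad s-1\leq|x_{-1}|\leq s-1+\eta.$$
These buyers have probability $O(\eta^2)$. So revenue rises for small $\eta>0$. ∎

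**Proof of Lemma 2:** (a) Put $p=n-u(\mathbf 1)$. Since $a=\mathbf 1-q\geq0$, we have $w\in\mathcal K$. The payment equals $C+p-z\cdot a-w$ almost everywhere, so the revenue from $W_\epsilon$ is
$$(C+p)\int_{W_\epsilon}g-\int_{W_\epsilon}(z\cdot a+w)g.\tag{3}$$

Because $\epsilon\leq1$, every line in direction $i$ leaves $\{|x|<\epsilon\}$ through $H_\epsilon$. Along the line, $z_ig$ is nondecreasing, $\partial_iu\geq0$ and $u\geq0$. Thus $\int_{|x|<\epsilon}z_i(\partial_iu)g\leq\int_{H_\epsilon}z_iug$. Sum over $i$, and use $\tilde\phi(\epsilon)=0$ and the identity $u=\epsilon-p+w$ on $H_\epsilon$. The revenue from $\{|x|<\epsilon\}$ is then at most
$$(\epsilon-p)\int_{W_\epsilon}g+(C+\epsilon)\int_{H_\epsilon}wg-\int_{|x|<\epsilon}ug .$$
Adding (3) proves the claim.

(b) From $x\in H_\epsilon$, raise coordinate $i$ until the point reaches $x'\in H_1$. Since $z_ig$ is nondecreasing and $w,a\geq0$,
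$$(z_igw)(x)\leq(z_igw)(x')+\int_x^{x'}z_ia_ig .$$
Integrate over $x_{-i}$, enlarge the domains of the nonnegative integrands on the right, and sum over $i$. This gives
$$(C+\epsilon)\int_{H_\epsilon}wg\leq(C+1)\int_{H_1}wg+\int_{W_\epsilon\setminus W_1}(z\cdot a)g,$$
which is the claim. ∎

**Proof of Lemma 3:** Let $O_j=\{x\in[0,1]^n:|x_{-j}|\geq1\}$, which is a subset of $W_1$.

*The paths.* Fix $x\in H_1$ and an index $i$. Sort the other coordinates as $y_1\geq\cdots\geq y_{n-1}$, ignoring ties, which form a null set. Put
$$M=y_1,\qquad\sigma=y_2+\cdots+y_{n-1},\qquad\tau=\max\Big(M,\frac{1-M}{n-2}\Big),\qquad L=1-\tau .$$
Note that $1-\sigma=x_i+M$. We also have
$$\sigma\leq L,\qquad 1-M\leq\frac{n-2}{n-3}\,L.\tag{4}$$
Indeed, if $M\geq\frac1{n-1}$, then $L=1-M$ and both are clear. Otherwise $L=\frac{n-3+M}{n-2}$, which is at least $\frac{n-3}{n-2}$ and at least $(n-2)M\geq\sigma$.

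Starting from $X^0=x$, construct $X^1,\ldots,X^{n-1}$ by independent draws.

- Step 1 replaces $x_i$ by a uniform point of $[1-\sigma,1]$.
- Step $k$, for $2\leq k\leq n-1$, replaces $y_{n-k+1}$ by a uniform point of $[\tau,1]$.

The path is increasing, so $g\geq g(x)$ along it. By (4), every new value is at least $\tau\geq M$.

Let $\Lambda$ be the measure that sums over $i$, integrates over $x\in H_1$ without the weight $g$, and averages over the draws. Since $\sum_i(c_i+x_i)=C+1$ on $H_1$,
$$(C+1)\int_{H_1}wg=\int(c_i+x_i)g(x)\Big(\sum_{k=1}^{n-1}\big[w(X^{k-1})-w(X^k)\big]+w(X^{n-1})\Big)d\Lambda.\tag{5}$$
All the terms are nonnegative. I bound them in turn.

*The first step.* It moves in direction $i$ inside $W_1\setminus O_i$. Different starting points use different lines, and $z_ig$ is nondecreasing along each line. So this step contributes at most
$$\sum_j\int_{W_1\setminus O_j}z_ja_jg.\tag{6}$$

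*Steps $2$ to $n-1$.* Suppose that step $k$ moves coordinate $j$, and let $\xi$ be the vector of the other coordinates during this step. We have $|X^{k-1}|\geq|X^1|\geq1+M$, and coordinate $j$ starts at a value at most $M$. Hence $|\xi|\geq1$, so the whole line lies in $O_j$. Moreover,
$$g(x)\big[w(X^{k-1})-w(X^k)\big]\leq\int_0^1(a_jg)(\xi,s)\,ds,\tag{7}$$
where $s$ occupies coordinate $j$.

I claim that, on the event that step $k$ moves a given coordinate $j$, the vector $\xi$ has density at most $\gamma_k$ under $\Lambda$. The $n-k$ smallest entries of $\xi$ are $y_1,\ldots,y_{n-k}$. In particular, $\xi$ determines $M$ and $L$. The other entries can be assigned to steps $1,\ldots,k-1$ in $(k-1)!$ ways. Each assignment determines $i$ and the ordering of the original coordinates. The density is therefore at most
$$(k-1)!\int\frac{dy_{n-k+1}\cdots dy_{n-1}}{\sigma L^{k-2}},\tag{8}$$
where the integral is over $y_{n-k}\geq y_{n-k+1}\geq\cdots\geq y_{n-1}\geq0$ with $\sigma\leq L$.

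For $k=2$, the quantity (8) is at most
$$\int_0^{y_{n-2}}\frac{ds}{(n-3)y_{n-2}+s}=\gamma_2 .$$
For $k\geq3$, put $y_n=0$ and
$$\sigma'=\sum_{l=n-k+1}^{n-1}(l-1)(y_l-y_{l+1})\leq\sigma .$$
In the nonnegative variables $y_l-y_{l+1}$, the set $\{\sigma'\leq s\}$ is a simplex of volume
$$\frac{s^{k-1}}{(k-1)!}\cdot\frac{(n-k-1)!}{(n-2)!}.$$
So (8) is at most
$$\frac{(n-k-1)!}{(n-2)!\,L^{k-2}}\int_0^L(k-1)s^{k-3}\,ds=\gamma_k .$$
This proves the claim. By (7), step $k$ contributes to (5) at most
$$(1+\max_ic_i)\,\gamma_k\sum_j\int_{O_j}a_jg.\tag{9}$$

*The endpoint.* One coordinate of $X^{n-1}$ equals $M$, and the others are at least $\tau$. Any $n-1$ of them sum to at least $M+(n-2)\tau\geq1$. So $X^{n-1}$ lies in every $O_j$.

Its smallest coordinate determines $M$ and $L$. Counting as in (8), its density under $\Lambda$ is at most
$$(n-1)!\int\frac{dy_2\cdots dy_{n-1}}{\sigma L^{n-2}}\leq\frac{(n-1)\gamma_{n-1}}{L}.$$
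Convexity and $w(\mathbf 1)=0$ give, almost surely,
$$w(X^{n-1})\leq a(X^{n-1})\cdot(\mathbf 1-X^{n-1})\leq(1-M)\sum_ja_j(X^{n-1}).$$
By (4), the endpoint contributes at most (9) with $k=n$.

Finally, $(1+\max_ic_i)\Gamma_n\leq z_j$ for every $j$, by hypothesis. Adding (6) and (9) for $k=2,\ldots,n$ gives $(C+1)\int_{H_1}wg\leq\int_{W_1}(z\cdot a)g$, as required. ∎

**Proof of Lemma 4:** We have $\max_ic_i\geq\bar c_n$. By (1), it suffices to show that $(n-5)\Gamma_n\leq\bar c_n/(\bar c_n+1)$. For $n=6$,
$$\Gamma_6=\log\frac43+\frac16+\frac1{16}+\frac1{18}+\frac{10}{27}<0.943<\frac{713}{749}=\frac{\bar c_6}{\bar c_6+1}.$$

Let $n\geq7$ and $N=(n-2)(n-3)$. Since $\gamma_2\leq\frac1{n-3}$ and $\gamma_3=\frac2N$, we have $(n-5)(\gamma_2+\gamma_3)\leq1-\frac6N$. Using $\sum_{j=0}^mj!\leq2\,m!$ gives
$$\sum_{k=4}^{n}\gamma_k\leq\frac{3+\theta_n}{N(n-4)},\qquad\text{where }\theta_n=\frac{(n-1)(n-2)^2}{(n-3)^2(n-5)!}.$$
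Here $\theta_7=75/16$ and $\theta_n<2$ for $n\geq8$, so $(3+\theta_n)\frac{n-5}{n-4}\leq\frac{11}2$. Thus $(n-5)\Gamma_n\leq1-\frac1{2N}$. This suffices because $\bar c_n\geq2N$ for $n\geq7$. ∎

**Proof of Theorem 3:** Necessity follows from Lemma 1. Let $c\geq\bar c_n$. By Lemma 2, it suffices to show that $J_1(w)\geq0$ for $w\in\mathcal K$.

Let $F_0$ and $F_1$ be the unions of the faces $\{x_i=0\}$ and $\{x_i=1\}$ respectively. For the uniform density and $s\leq1$, integration by parts gives
$$J_s(w)=(n+1)\int_{W_s}w+c\int_{F_0\cap W_s}w-(c+1)\int_{F_1}w.\tag{10}$$
Averaging over permutations of the coordinates, we may assume that $w$ is symmetric.

Put $k=n-1$, $A=nc$, $Q=[0,1]^k$, $\Delta=\{y\in Q:|y|\leq1\}$ and $v(y)=w(1,y)$. Since $\int_{W_1}w\geq\int_{Q\setminus\Delta}v$, equation (10) gives
$$J_1(w)\geq A\int_{Q\setminus\Delta}w(y,0)\,dy-(A-1)\int_Qv-(n+1)\int_\Delta v.\tag{11}$$

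*A triangulation.* Let $V_j\in\mathbb R^k$ consist of $j$ ones followed by zeros. For $1\leq l\leq k$, let $P_l$ be the simplex with vertices
$$V_0,\ldots,V_l,\ \frac{V_{l+1}}{l+1},\ldots,\frac{V_k}{k},$$
and let $m_l$ be the average of $v$ over $P_l$. The simplices $P_k$ and $P_1$ are the parts of $Q$ and $\Delta$ with nonincreasing coordinates. The simplex $P_l$ fills a fraction $l!/k!$ of $P_k$. So $\int_Qv=m_k$ and $\int_\Delta v=m_1/k!$.

Comparing corresponding vertices gives $m_1\geq\cdots\geq m_k\geq0$. The inclusion $P_1\subset P_2$ gives $m_1\leq2m_2$.

Up to a null set, $P_l\setminus P_{l-1}$ is the simplex with vertices $V_1,\ldots,V_l,V_l/l,\ldots,V_k/k$. Let $T$ map it affinely onto $P_{l-1}$, sending $V_j$ to $V_{j-1}$ for $j\leq l$ and fixing the other vertices. The inequality $(y,0)\leq(1,Ty)$ holds at the vertices, and hence throughout the simplex. So the average of $w(y,0)$ over this simplex is at least $m_{l-1}$. Summing over $l=2,\ldots,k$,
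$$\int_{Q\setminus\Delta}w(y,0)\,dy\geq\frac{m_1}{k!}+\Big(1-\frac2{k!}\Big)m_{k-1}.$$
Substituting in (11),
$$J_1(w)\geq\frac{A-n-1}{k!}\,m_1+A\Big(1-\frac2{k!}\Big)m_{k-1}-(A-1)m_k.\tag{12}$$

*A gain from convexity.* I claim that
$$m_{k-1}\geq\frac{k^2+k-1}{k^2}\,m_k.\tag{13}$$
Let $Y$ be uniform on the simplex with vertices $V_0,\ldots,V_{k-1}$. Let $\delta$ be independent of $Y$, with density $k(1-s)^{k-1}$ on $[0,1]$. Put $\psi(s)=\mathbb E\,v((1-s)Y+sV_k)$. Then
$$m_k=\mathbb E\psi(\delta),\qquad m_{k-1}=\mathbb E\,v\big((1-\delta)Y+\delta V_k/k\big)\geq\mathbb E\psi(\delta/k).$$

The function $\psi$ is convex and $\psi(1)=0$, so $\psi(s)/(1-s)$ is nonincreasing. The ratio of the density of $\delta/k$ to that of $\delta$ is $k\big((1-ks)_+/(1-s)\big)^{k-1}$, which is also nonincreasing. Apply Chebyshev's integral inequality to these two functions with weight $(1-s)^k$. It gives
$$\frac{\mathbb E\psi(\delta/k)}{\mathbb E(1-\delta/k)}\geq\frac{\mathbb E\psi(\delta)}{\mathbb E(1-\delta)}.$$
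Since $\mathbb E\delta=1/(k+1)$, this proves (13).

*Conclusion.* Suppose that $A\geq n+1$. Since $m_1\geq m_{k-1}$ and $n+2\leq k!$, the first two terms of (12) total at least $(A-1)(1-1/k!)\,m_{k-1}$. By (13), this is at least $(A-1)m_k$, because $k!\,(k-1)\geq k^2+k-1$ for $k\geq3$.

As $A\geq(n-1)!-1-1/n$, the only other case is $n=4$ with $19/4\leq A<5$. Using $m_1\leq2m_2$ and (13),
$$J_1(w)\geq\Big(A-\frac53\Big)m_2-(A-1)m_3\geq\frac29\Big(A-\frac{14}3\Big)m_3\geq0 .$$
∎

## B. Proofs in Section 4

**Proof of Theorem 4:** By Lemma 1, we may assume that $c\geq2/9$. Put
$$\eta=\frac{1-c-4d}{4},\qquad m(\rho)=cd-2\eta\rho+2\rho^2 .$$

*Case 1: $c<c^*$.* By (2), we have $\sqrt{3cd}<\eta$, and clearly $\eta<\epsilon$. Let $w=(\eta-x_2-x_3)_+$. Writing $\rho=x_2+x_3$ in (10),
$$J_\epsilon(w)=\int_0^\eta(\eta-\rho)\big[4\rho(d+\rho)+2c(d+\rho)-(c+1)\rho\big]d\rho .$$
The bracket equals $2m(\rho)$, so $J_\epsilon(w)=\eta^2(cd-\eta^2/3)<0$.

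For $0\leq\theta<1$, the function $u_\theta=(|x|-\epsilon+\theta w)_+$ is the utility of bundle sale with the lottery $(1,1-\theta,1-\theta)$ added. Integration by parts gives
$$\mathrm{Rev}(u)=(c+1)\int_{F_1}u-c\int_{F_0}u-4\int u.$$
As $\theta\downarrow0$, the quotient $(u_\theta-u_0)/\theta$ converges boundedly to $w$ on $W_\epsilon$ and to zero elsewhere. By (10), the right derivative of $\mathrm{Rev}(u_\theta)$ at zero is $-J_\epsilon(w)>0$.

So the bundle price $C+\epsilon$ is not an optimal mechanism. It is the best price up to $C+1$, and higher prices are ruled out by the proof of Lemma 1(b).

*Case 2: $c=c^*$.* Now $cd=\eta^2/3$. By Lemma 2(a), it suffices to show that $J_\epsilon(w)\geq0$ for symmetric $w\in\mathcal K$. Put
$$v(y)=w(1,y),\qquad T=\{1\geq y_1\geq y_2\geq0\},\qquad \ell(y)=\min(d+|y|,\,1-y_1),$$
$$\kappa=\frac{c+1}4,\qquad r=1-\kappa,\qquad\rho_0=\kappa-d.$$
The bounds following (2) give
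$$0.318<\kappa<0.319,\qquad 0.681<r<0.682,\qquad \eta<0.289<\rho_0<0.291.$$

In the first two integrals of (10), raise the largest coordinate to $1$. This can only lower $w$. Given the other two coordinates $y\in T$, the largest one ranges over an interval of length $\ell(y)$. Hence
$$\frac{J_\epsilon(w)}6\geq\int_T4(\ell-\kappa)v\,dy+c\int_0^1\ell(\rho,0)v(\rho,0)\,d\rho=:\int v\,d\nu .$$
For constant functions this is an equality, and its left side vanishes because $\tilde\phi(\epsilon)=0$. So the signed measure $\nu$ has total mass zero. Its planar density is negative exactly on $\{|y|<\rho_0\}$ and on $\{y_1>r\}$.

Symmetry and convexity give $v(y)\leq v(|y|,0)$ on the first of these sets. Moving its negative mass from $y$ to $(|y|,0)$ can therefore only lower the integral. The density on the segment $[0,\rho_0]\times\{0\}$ becomes
$$c(d+\rho)+2\rho(d+\rho-\kappa)=m(\rho).$$
On $[0,\eta]$, we have $m=\frac16\big[\rho^2(\eta-\rho)^2\big]''$. Integrating by parts twice shows that this piece has mass zero and integrates every convex function to a nonnegative number. Discard it. On $[\eta,\rho_0]$, we have $m>0$.

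What remains on $\{y_1\leq r\}$ is a nonnegative measure $\nu_1$. Since the total mass is zero, its mass is
$$\mu=\int_r^1\big[4\rho(\rho-r)-c(1-\rho)\big]d\rho=\kappa^2\Big(2-\frac{2\kappa}3-\frac c2\Big)\in(0.16,\,0.17).$$
I claim that
$$\nu_1(y_2>s)\leq\mu\,(1-s/r)\qquad\text{for }0\leq s\leq r.\tag{14}$$
The axis $y_2=0$ carries mass at least $c\kappa(r-\rho_0)>0.033>\mu/6$. This proves (14) for $s\leq r/6$. For $s\geq r/6$, the bound $\ell-\kappa\leq r-y_1$ gives
$$\nu_1(y_2>s)\leq\frac23(r-s)^3\leq\frac{25}{54}r^3(1-s/r)\leq0.15\,(1-s/r).$$

Define the nonincreasing function $\varphi(\rho)=\int_0^1v(\rho,s\rho)\,ds$. By (14), the law of $y_2$ under $\nu_1/\mu$ is stochastically smaller than the uniform law on $[0,r]$. Hence
$$\int v\,d\nu_1\geq\int v(r,y_2)\,d\nu_1\geq\mu\varphi(r).$$
Also $v(\rho,0)\geq\varphi(\rho)$. Therefore
$$\frac{J_\epsilon(w)}6\geq\mu\varphi(r)+\int_r^1\big[c(1-\rho)-4\rho(\rho-r)\big]\varphi(\rho)\,d\rho .$$
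The measure on the right has mass zero and changes sign once, from positive to negative. Since $\varphi$ is nonincreasing, the right side is nonnegative.

*Case 3: $c>c^*$.* Put $\epsilon^*=1-d^*>\epsilon$ and $S=W_\epsilon\setminus W_{\epsilon^*}$. Let $J^*$ be the functional of Case 2, which is nonnegative on $\mathcal K$. Integrating along coordinate lines gives
$$3\int_{H_{\epsilon^*}}w+\int_{F_0\cap W_{\epsilon^*}}w-\int_{F_1}w=\int_{W_{\epsilon^*}}\sum_ia_i\geq0 .$$
Together with (10), this yields
$$J_\epsilon(w)-J^*(w)\geq4\int_Sw+c\int_{F_0\cap S}w-3(c-c^*)\int_{H_{\epsilon^*}}w.\tag{15}$$
For constant functions, (15) is an equality with left side zero. It thus suffices to show that the averages of $w$ over $S$ and over $F_0\cap S$ are at least its average over the triangle $H_{\epsilon^*}$.

The map $x\mapsto\epsilon^*x/|x|$ can only lower $w$ on $S$. It carries the uniform laws on $S$ and $F_0\cap S$ to the uniform laws on the triangle and on its boundary, respectively. This settles the first average.

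For the second, a uniform point of the triangle is a convex combination of the centroid and a uniform boundary point, with an independent random weight. The centroid is the mean of the boundary point. By convexity, the average of $w$ over the triangle is at most its average over the boundary.

So the right side of (15) is nonnegative, and $J_\epsilon\geq0$ on $\mathcal K$. Lemma 2(a) completes the proof. ∎
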